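# Sharp Mean-Squared Error Bounds for Structured Least Squares With Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mean-squared error (MSE) of the structured least squares estimator with bounded data uncertainties (SLS-BDU) is analyzed under white Gaussian noise. The published bound for this estimator omits the cost of fitting the perturbation to the noise, and we show that it fails by an unbounded factor. We replace it by a finite-sample bound that is optimal, up to an absolute constant, in the worst case over structures and minimizers. For every full-rank Toeplitz or Hankel matrix with a moderate perturbation radius, we determine the order of the MSE at zero signal. For well-conditioned matrices, we also determine the worst-case order at every signal-to-noise ratio (SNR). Finally, for Gaussian Toeplitz or Hankel perturbations and at least two more equations than unknowns, structured total least squares has infinite mean error at every SNR, while SLS-BDU with a simple data-dependent radius has finite MSE.**

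***Index Terms*—Errors-in-variables, finite-sample bounds, heavy tails, mean-squared error, structured total least squares, Toeplitz matrices.**

## I. Introduction

Deconvolution and system identification lead to linear equations whose coefficient matrix is measured with error. The error usually inherits the Toeplitz or Hankel form of the matrix. Structured total least squares (STLS) corrects the data until the equations are consistent, which may leave the corrected matrix almost singular. Pilanci, Arikan and Pinar [1] proposed to limit the norm of the correction and to minimize the residual within that limit. They called the estimator SLS-BDU.

The main result of [1] is an MSE bound (Theorem 3.1 there). It leads to a condition on the SNR and the conditioning under which SLS-BDU is asserted to beat STLS asymptotically (Theorem 3.2 there). The derivation treats the fitted correction as independent of the noise. However, the correction is chosen to explain the noise, and this dependence can dominate the error.

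In this paper we quantify that effect for Gaussian noise, and obtain three results.

1. We bound the MSE for any linear structure, provided that all admissible matrices have full column rank. In terms of the parameters used in [1], the bound is optimal up to an absolute constant. A second bound vanishes with the noise when the true perturbation is admissible and its effect can be separated from that of the signal.
2. Let $A$ be an $m\times n$ Toeplitz or Hankel matrix with least singular value $s>0$, and let the radius satisfy $\rho\sqrt n\le s/2$. At zero signal and noise variance $\sigma^2$, the MSE has exact order
$$\sigma^2\|A^\dagger\|_F^2+\sigma^2\rho^2m/s^4 .$$
The second term has no counterpart in [1]. For an arbitrary structure we give a similar formula, which is tight when $A$ is well-conditioned.
3. We compare SLS-BDU with STLS without asymptotics or any condition on the SNR. For Toeplitz, Hankel and unstructured errors, STLS has infinite mean error whenever $m>n$ and the observed full-rank matrix is close enough to one of rank $n-1$. If the perturbation is Gaussian and $m\ge n+2$, then SLS-BDU with a suitably limited radius has the smaller MSE for every true system.

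Section II reviews earlier work, and Section III presents the results. Section IV gives a counterexample to the earlier bound. The longer proofs are in the appendices.

## II. Review of Existing Approaches

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. For a random vector, $\|Z\|_{L^2}=(E\|Z\|^2)^{1/2}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, and $C$ is an absolute constant.

The model is that of the MSE analysis in [1]:
$$y=A_0x+w,\qquad A=A_0+\Delta(\theta),\qquad \Delta(\alpha)=\sum_{i=1}^p\alpha_iA_i. \tag{1}$$
The matrices are real and $m\times n$ with $m\ge n$, and $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. We observe $A$ and $y$, and the $A_i$ are known. Put
$$A(\alpha)=A+\Delta(\alpha),\qquad U(v)=[A_1v\ \cdots\ A_pv],$$
$$s=\sigma_{\min}(A),\qquad S=\max_{\|\alpha\|=1}\|\Delta(\alpha)\|.$$
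Thus $\Delta(\alpha)v=U(v)\alpha$. For the Toeplitz and Hankel structures, the $A_i$ are the indicators of the diagonals and antidiagonals, respectively, and $S\le\sqrt n$. In the unstructured case they are the matrix units, and $S=1$.

### A. Structured Total Least Squares

STLS [3], [4] extends total least squares [2]. For a weight $\lambda\ge0$, its estimate $\hat x_\lambda$ is the $v$-component of a solution of
$$\min_{v,\alpha,u}\ \|\alpha\|^2+\|u\|^2\quad\text{subject to}\quad A(\alpha)v=y+\sqrt\lambda\,u. \tag{2}$$
We count the error as infinite if the minimum is not attained. The case $\lambda=0$ is the exact-fit version discussed in [1]. If $\theta\sim\mathcal N(0,\sigma_\theta^2I)$, then $\lambda=\sigma^2/\sigma_\theta^2$ gives maximum likelihood. A high-SNR covariance approximation is derived in [4], and consistency is studied in [5].

### B. Bounded Errors-in-Variables and SLS-BDU

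Extending the unstructured model of [6], the SLS-BDU estimator is
$$(\hat x,\alpha^*)\in\arg\min_{v,\ \|\alpha\|\le\rho}\|A(\alpha)v-y\|^2. \tag{3}$$
A positive-definite weight on $\alpha$ can be absorbed into the $A_i$. Theorem 3.1 of [1] asserts that
$$E\|\hat x-x\|^2\le\big(\|x\|^2E\|A(\alpha^*)-A_0\|^2+n\sigma^2\big)\,E\,\sigma_{\min}(A(\alpha^*))^{-2}. \tag{4}$$
For $\rho S<s$, this yields the bound on which the comparison with STLS rests [1, eq. (52)]:
$$E\|\hat x-x\|^2\le\frac{(\rho+\|\theta\|)^2S^2\|x\|^2+n\sigma^2}{(s-\rho S)^2}. \tag{5}$$
We know of no later MSE analysis of (3).

### C. Min-Max Approaches

Robust least squares minimizes the worst-case residual [7]. Linear estimators with worst-case MSE guarantees are designed in [8]. Bekri, Juditsky and Nemirovski [9] give computable risk bounds for linear and polyhedral estimates under structured matrix uncertainty. These risk bounds use a weight or contrast matrix fixed before $y$ is seen, and they do not apply to (3).

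### D. Nonexistence of Moments

Anderson [10] showed that the orthogonal regression slope has no mean, and Chernov [11] proved the analogue for circle fitting. Fuller [12] modified errors-in-variables estimators to restore their moments. Theorem 3.5 below establishes such phenomena for structured perturbations.

## III. Error Analysis of the SLS-BDU Estimate

Unless stated otherwise, $\theta$ is deterministic. We fix any measurable choice of global minimizer in (3) and write $\mathcal E=\|\hat x-x\|_{L^2}$ for the root MSE. Unlike [1], we allow the optimal residual to vanish.

### A. Upper Bounds on the Mean-Squared Error

*Definition 1:* For $A$ of full column rank, let
$$\delta=\rho S,\qquad s_\rho=\min_{\|\alpha\|\le\rho}\sigma_{\min}(A(\alpha))\ge s-\delta,\qquad P^\perp=I-AA^\dagger,$$
$$M=\sum_{i=1}^pA_i^TP^\perp A_i,\qquad D=(A^TA)^{-1/2},\qquad \mu=\|M^{1/2}D\|.$$
When $s_\rho>0$ and $\varepsilon>0$, let
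$$K_\varepsilon=\rho^2U(x)U(x)^T+\varepsilon^2I,\qquad \Omega(\varepsilon)=\max_{\|\alpha\|\le\rho}\big\|(A(\alpha)^TK_\varepsilon^{-1}A(\alpha))^{-1}\big\|^{1/2}.$$

The matrix $M$ measures how strongly the perturbations can correlate with the least squares residual. The function $\Omega$ is a finite-sample relative of the covariance formula in [4].

*Theorem 3.1:* Suppose $s_\rho>0$, and put $\kappa=1+\delta/s_\rho$. Then
$$\mathcal E\le\frac{(\rho+\|\theta\|)\|U(x)\|}{s_\rho}+\sigma\kappa\|A^\dagger\|_F+\frac{C\sigma}{s_\rho}\min\Big\{\kappa\big(\rho\mu+\delta\|A^\dagger\|_F\big),\ \sqrt{\min(n+p,\,m-n)}\Big\}. \tag{6}$$
If also $\|\theta\|\le\rho$, then with $d=\min(n+p,m)$,
$$\mathcal E\lesssim\Omega(\sigma\sqrt d). \tag{7}$$

*Proof:* Write $w=\sigma g$, $r=P^\perp g$, $B=A(\alpha^*)$ and $P_B=BB^\dagger$. Define the random seminorm
$$G(v)=\max_{\|\alpha\|\le\rho}\langle r,\Delta(\alpha)v\rangle=\rho\|U(v)^Tr\|,\qquad\text{so that}\quad E\,G(v)^2=\rho^2v^TMv. \tag{8}$$
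For an $n\times n$ matrix $H$, let $\Gamma_H=\max_{\|v\|\le1}G(Hv)$.

Since $\hat x=B^\dagger y$ and $B-A_0=\Delta(\alpha^*+\theta)$,
$$\hat x-x=-B^\dagger U(x)(\alpha^*+\theta)+(B^\dagger A)A^\dagger w+\sigma B^\dagger r.$$
We have $\|B^\dagger\|\le1/s_\rho$ and $\|B^\dagger A\|=\|I-B^\dagger\Delta(\alpha^*)\|\le\kappa$. These give the first two terms of (6).

For the third, use $\|B^\dagger r\|\le\|P_Br\|/s_\rho$. Because $A^Tr=0$ and $\|Av\|\le\kappa\|Bv\|$,
$$\|P_Br\|=\max_{v\ne0}\frac{\langle r,\Delta(\alpha^*)v\rangle}{\|Bv\|}\le\kappa\,\Gamma_D.$$
Lemma A.1 of Appendix A therefore gives
$$\|P_Br\|_{L^2}\lesssim\kappa\big(\rho\mu+\delta\|A^\dagger\|_F\big). \tag{9}$$
Also $\|P_Br\|_{L^2}\le\|r\|_{L^2}=\sqrt{m-n}$. Finally, $\|P_Br\|\le\sup_u|\langle r,u\rangle|$, where $u$ runs over the normalized nonzero values of the quadratic map $(\alpha,v)\mapsto A(\alpha)v$. Since $r=E[g\mid r]$, Jensen's inequality and Lemma A.2 give $\|P_Br\|_{L^2}\lesssim\sqrt{n+p}$. This proves (6).

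For (7), put $\xi=B\hat x-A_0x$. The pair $(x,-\theta)$ is feasible in (3), so $\|\xi\|^2\le2\langle w,\xi\rangle$. In particular, $\|\xi\|\le2\|w\|$. Applying Lemma A.2 to $(\alpha,v)\mapsto A(\alpha)v-A_0x$ as well, we obtain $\|\xi\|_{L^2}\lesssim\sigma\sqrt d$. Now
$$B(\hat x-x)=\xi-U(x)(\alpha^*+\theta),\qquad\|\alpha^*+\theta\|\le2\rho,$$
and hence
$$\|\hat x-x\|\le\Omega(\varepsilon)\,\|K_\varepsilon^{-1/2}B(\hat x-x)\|\le\Omega(\varepsilon)\big(\|\xi\|/\varepsilon+2\big).$$
Take $\varepsilon=\sigma\sqrt d$. ∎

*Remark 1:* Suppose $\|\theta\|\le\rho$, and suppose the ranges of $U(x)$ and $A(\alpha)$ meet only at zero for all $\|\alpha\|\le\rho$. Let $Q$ project onto the orthogonal complement of the range of $U(x)$. Since $K_\varepsilon^{-1}\succeq Q/\varepsilon^2$, (7) gives
$$\mathcal E\lesssim\sigma\sqrt d\,\big/\min_{\|\alpha\|\le\rho}\sigma_{\min}(QA(\alpha)).$$
The error therefore vanishes with the noise. The right side of (5) does not, when $\rho S\|x\|>0$.

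*Remark 2:* The quantity $\Omega$ limits every estimator. Choose $\|\alpha\|\le\rho$ and $f$ with $\|f\|=\Omega(\sigma)$ and $\|K_\sigma^{-1/2}A(\alpha)f\|=1$. Then $A(\alpha)f=\rho U(x)a+\sigma b$ with $\|a\|^2+\|b\|^2=1$. The means $A(\alpha)(x+f)$ and $A(\alpha+\rho a)x$ differ by at most $\sigma$, so the corresponding laws of $y$ have total variation distance at most $1/2$. Any estimator thus has root MSE at least $\Omega(\sigma)/4$ at one of these two systems, whose perturbations have norm at most $2\rho$. Note that $\Omega(\sigma\sqrt d)\le\sqrt d\,\Omega(\sigma)$.

The next corollary gives the correct form of (5).

*Corollary 3.2:* Let $\delta<s$ and $q=\min(p,m-n)$. Then
$$\mathcal E\le\frac{(\rho+\|\theta\|)S\|x\|+C\sigma\big(\sqrt n+(\delta/s)\sqrt q\big)}{s-\delta}. \tag{10}$$
Conversely, fix any $m\ge n$, $p\ge1$, $0<\delta<s$, $\sigma>0$ and $R\ge0$. There is a system with these parameters, with $\|\theta\|\le\rho$ and $\|x\|\le R$, and a choice of minimizer in (3), for which
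$$\mathcal E\gtrsim\frac{\delta R+\sigma\big(\sqrt n+(\delta/s)\sqrt q\big)}{s-\delta}.$$

*Proof:* Put $\eta=\delta/s$. In (6), $\kappa\|A^\dagger\|_F\le\sqrt n/(s-\delta)$. For a unit vector $v$, the matrix $P^\perp U(v)$ has rank at most $q$ and norm at most $S$. Thus $\|M\|\le qS^2$ and $\rho\mu\le\eta\sqrt q$. Using the first entry of the minimum in (6) when $\eta\le1/2$, and the second otherwise, proves (10).

For the converse, take $J=[I_n\ 0]^T$, $A=sJ$ and $\rho=\delta$. Structure matrices not specified below are zero. We give two systems and use the one with the larger error.

First let $A_1=J$, $\theta=-\rho e_1$ and $\|x\|=R$. Every admissible $\alpha$ is optimal. The choice $\alpha^*=-\rho e_1$ gives
$$\mathcal E^2=\frac{4\delta^2R^2+n\sigma^2}{(s-\delta)^2}.$$
This suffices if $q\le1$.

For $q\ge2$, also consider $x=0$, $\theta=0$, $A_1=e_1e_1^T$ and $A_{1+i}=\sqrt{1-\eta^2}\,e_{n+i}e_1^T$ for $1\le i<q$. Only the first column $b$ of $A(\alpha)$ varies, and it is orthogonal to the other columns. Write $b=t(e_1+\zeta)$, with $\zeta$ supported on coordinates $n+1,\dots,n+q-1$. The constraint reads
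$$(t-s)^2+t^2\|\zeta\|^2/(1-\eta^2)\le\delta^2.$$
It has a solution $t$ exactly when $\|\zeta\|\le\eta$. The least solution is at most $(s^2-\delta^2)/s\le2(s-\delta)$, and we choose it.

Let $w'$ be the restriction of $w$ to those $q-1$ coordinates. The optimal direction satisfies $|\langle b,w\rangle|/\|b\|\ge\eta\|w'\|/\sqrt{1+\eta^2}$. Therefore
$$|\hat x_1|=\frac{|\langle b,w\rangle|}{\|b\|^2}\ge\frac{\eta\|w'\|}{4(s-\delta)},$$
which gives the remaining term. ∎

### B. The Order of the Error for a Given System

Corollary 3.2 is sharp over a class of systems. We next bound the error from both sides for each individual matrix and structure.

*Definition 2:* Let
$$L=\sigma\|A^\dagger\|_F,\qquad N=\frac{\sigma\rho\mu}{s},\qquad \bar N=\frac{\sigma\rho\|M\|^{1/2}}{s^2},\qquad\chi=\frac{L+N}{L+\bar N}.$$
Since $\|M\|^{1/2}/\|A\|\le\mu\le\|M\|^{1/2}/s$, we have $s/\|A\|\le\chi\le1$.

*Theorem 3.3:* Let $A$ have full column rank, let the structure be arbitrary, and suppose $\delta\le s/2$. Then
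$$\mathcal E\lesssim L+N+(\rho+\|\theta\|)\|U(x)\|/s. \tag{11}$$
At $x=0$, every choice of minimizer satisfies
$$\chi^2(L+N)\lesssim\mathcal E\lesssim L+N. \tag{12}$$

*Proof:* See Appendix B.

Here $L$ is the noise error of ordinary least squares, and $N$ is the cost of fitting the perturbation. For the standard structures, $\chi$ is bounded below however ill-conditioned $A$ may be. To state this, fix $A$ and let $\mathcal R(R)$ be the supremum of $\mathcal E$ over $\|\theta\|\le\rho$ and $\|x\|\le R$.

*Theorem 3.4:* Let $A$ have full column rank, and let $R\ge0$.

(a) Suppose $A$ and the structure are both Toeplitz or both Hankel, and $\rho\sqrt n\le s/2$. Then
$$\sigma\|A^\dagger\|_F+\frac{\sigma\rho\sqrt m}{s^2}+\frac{\rho\sqrt n\,R}{\|A\|}\ \lesssim\ \mathcal R(R)\ \lesssim\ \sigma\|A^\dagger\|_F+\frac{\sigma\rho\sqrt m}{s^2}+\frac{\rho\sqrt n\,R}{s}.$$

(b) In the unstructured case with $\rho\le s/2$,
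$$\mathcal R(R)\asymp\sigma\|A^\dagger\|_F+\frac{\sigma\rho\sqrt{m-n}}{s^2}+\frac{\rho R}{s}.$$

In both cases, the lower bound given by the last term holds for every estimator.

*Proof:* See Appendix C.

*Remark 3:* In case (a) with $x=0$, the bound $n\sigma^2/s^2$ suggested by (5) is valid up to a constant exactly when $\rho\lesssim s\sqrt{n/m}$. If $n$ is fixed and both $s^2$ and $\rho^2$ grow in proportion to $m$, the MSE stays bounded away from zero. In that regime (5) predicts decay like $1/m$.

### C. MSE Comparison of SLS-BDU and STLS

Call the structure *full* if $U(v)$ has rank $m$ for every $v\ne0$. The Toeplitz, Hankel and unstructured cases are full; this property is also used in [1, Theorem 5.3]. Let $\rho_*$ be the least $\|\alpha\|$ for which $A(\alpha)$ is rank-deficient. Then $s_\rho>0$ exactly when $\rho<\rho_*$.

*Theorem 3.5:* Let the structure be full, let $m>n$, and fix $\lambda\ge0$.

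(a) There is an open set $\mathcal O\subset\mathbb R^{m\times n}$, containing every matrix of rank $n-1$, with the following property. For every full-rank $A\in\mathcal O$ and all $\theta$, $x$ and $\sigma$,
$$\liminf_{T\to\infty}\ T\,\Pr(\|\hat x_\lambda\|\ge T)>0.$$
Hence $E\|\hat x_\lambda-x\|=\infty$, while SLS-BDU has finite MSE for every $\rho<\rho_*$.

(b) Suppose $A_0$ and the structure are both Toeplitz, both Hankel or both unstructured, and $m\ge n+2$. Let $\theta\sim\mathcal N(0,\sigma_\theta^2I)$ be independent of $w$. Then $E\|\hat x_\lambda-x\|=\infty$ for all such $A_0$, all $x$, and all $\sigma,\sigma_\theta>0$. In contrast, SLS-BDU with any measurable radius $\rho\le\sigma_{\min}(A)/(2S)$ has finite MSE.

(c) For every fixed $A$ of full column rank,
$$\|\hat x_\lambda-x\|_{L^2}\ge\frac1S\Big(\frac{\sigma^2(m-n)}{\rho_*^2}-\lambda\Big)_+^{1/2}-\|x\|.$$
Thus SLS-BDU with $\rho<\rho_*$ has the smaller MSE whenever this quantity exceeds the right side of (6).

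*Proof:* See Appendix D.

*Remark 4:* Some condition on $A$ is needed in (a). In the unstructured case with $\lambda=0$ and $A=[I_n\ 0]^T$, minimizing $\|Av-y\|/\|v\|$ gives $\|\hat x_0\|=\|y\|^2/\|A^Ty\|$. This is square integrable for $n\ge3$.

*Remark 5:* Parts (a) and (b) concern rare, large errors, in keeping with the heavy-tailed histograms reported in [1]. They do not imply that STLS has the larger median error.

## IV. Failure of the Earlier Bound in an Illustrative Example

Take $n=1$, $m=p+2$, $A=A_0=e_1$, $A_i=e_{i+1}$ and $\rho=1/2$. Every admissible column $b=A(\alpha)$ satisfies $1\le\|b\|^2\le5/4$. The last residual coordinate is nonzero almost surely. The rank and positivity assumptions of [1] therefore hold, and the right side of (4) is at most $x^2/4+\sigma^2$.

Let $w'=(w_2,\dots,w_{p+1})$. The optimal $b$ maximizes $|\langle b,y\rangle|/\|b\|$. One of the choices $\alpha=\pm w'/(2\|w'\|)$ shows that this maximum is at least $\|w'\|/\sqrt5$. Hence
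$$|\hat x|=\frac{|\langle b,y\rangle|}{\|b\|^2}\ge\frac25\|w'\|,\qquad\mathcal E\ge\frac25\sigma\sqrt p-|x|.$$
For every fixed $x$ and $\sigma$, both (4) and (5) fail by a factor that grows linearly in $p$. The invalid step is [1, eq. (21)], where $ww^T$ is averaged as though $\alpha^*$ were fixed.

## V. Conclusion

The error of SLS-BDU contains a term caused by fitting the perturbation to the noise. We identified this term and obtained a bound that is optimal in the parameters of [1]. For moderate radii, we proved matching lower bounds at zero signal for individual Toeplitz, Hankel and unstructured systems. We also gave conditions, free of the SNR, under which SLS-BDU has finite MSE and STLS does not.

Two gaps remain for ill-conditioned matrices. They are the factor $\chi^2$ in (12) for general structures, and the condition number in the last term of Theorem 3.4(a).

## Appendix A: Two Gaussian Estimates

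*Lemma A.1:* For every $n\times n$ matrix $H$,
$$\|\Gamma_H\|_{L^2}\lesssim\rho\|M^{1/2}H\|+\delta\|H\|_F.$$

*Proof:* Krahmer, Mendelson and Rauhut [13, Theorem 3.5(a)] show that, for a bounded set $\mathcal A$ of matrices and a standard Gaussian vector $g$,
$$\Big\|\sup_{Z\in\mathcal A}\|Zg\|\Big\|_{L^2}\lesssim\sup_{Z\in\mathcal A}\|Z\|_F+\gamma_2(\mathcal A,\|\cdot\|),$$
where $\gamma_2$ is Talagrand's functional. Take $\mathcal A=\{\rho U(Hv)^TP^\perp:\|v\|\le1\}$. The first term equals $\rho\|M^{1/2}H\|$.

The set $\mathcal A$ is a $\delta$-Lipschitz image of the ellipsoid $\{Hv:\|v\|\le1\}$, whose Gaussian width is at most $\|H\|_F$. The majorizing measure theorem states that $\gamma_2$ of a Euclidean set is comparable to its Gaussian width [14, Ch. 8]. The second term is therefore $\lesssim\delta\|H\|_F$. ∎

*Lemma A.2:* Let $f:\mathbb R^k\to\mathbb R^m$ be a nonzero map with polynomial entries of degree at most two. Let $\mathcal T=\{f(z)/\|f(z)\|:f(z)\ne0\}$. Then $E\sup_{u\in\mathcal T}\langle g,u\rangle^2\lesssim k$.

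*Proof:* We combine Dudley's random separation argument [15] with Warren's theorem [16]. See [17] for related covering bounds. Warren's theorem says that $h\ge k$ polynomials of degree at most two in $k$ variables have at most $(8eh/k)^k$ strict sign patterns.

Take $J\ge2$ points of $\mathcal T$ at mutual distances at least $\varepsilon\in(0,2]$. A Gaussian hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. By a union bound, some $h=k+\lceil2\pi\varepsilon^{-1}\log J\rceil$ hyperplanes miss all the points and separate all pairs. Thus $J\le(8eh/k)^k$. With $\ell=(\log J)/k$, this gives
$$e^\ell\le\frac{16\pi e}{\varepsilon}(1+\ell)\le\frac{32\pi e}{\varepsilon}e^{\ell/2}.$$
Hence $\log J\le2k\log(32\pi e/\varepsilon)$.

Dudley's entropy integral [14, Ch. 8], applied to $\mathcal T\cup-\mathcal T$, now gives $E\sup_{u\in\mathcal T}|\langle g,u\rangle|\lesssim\sqrt k$. The supremum is a 1-Lipschitz function of $g$, so its variance is at most one. ∎

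## Appendix B: Proof of Theorem 3.3

Inequality (11) follows from (6), since $s_\rho\ge s/2$ and $\kappa\le2$.

For the lower bound, let $x=0$ and rescale so that $\sigma=s=1$. Put
$$\Lambda=L+N,\quad X=\|\hat x\|_{L^2},\quad z=A^\dagger w,\quad f=\hat x-z,\quad\nu=\|B\hat x-Az\|.$$
Then $w=Az+r$, the vectors $z$ and $r$ are independent, and $\|z\|_{L^2}=L$. Also $X\lesssim\Lambda$ and $\rho\|M\|^{1/2}=\bar N\le\Lambda/\chi$.

We have $B\hat x-Az=(I-P_B)\Delta(\alpha^*)z+P_Br$, so (9) gives $\|\nu\|_{L^2}\lesssim\Lambda$. Consequently,
$$\|Af\|\le\nu+\|\hat x\|/2,\qquad\|Af\|_{L^2}\lesssim\Lambda. \tag{13}$$

*Step 1: Consequences of optimality.* For any $v$ and $\alpha$,
$$\|A(\alpha)v-w\|^2-\|r\|^2=\|A(\alpha)v-Az\|^2-2\langle r,\Delta(\alpha)v\rangle. \tag{14}$$
Comparing the optimum with $(v,\alpha)=(z,0)$ gives $\nu^2\le2G(\hat x)$. Since $\|z\|\le\|\hat x\|+\|Af\|$, (13) yields
$$L^2\lesssim X^2+E\,G(\hat x). \tag{15}$$

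Next fix $v_0$ with $\|Av_0\|=1$ and $v_0^TMv_0=\mu^2$. Then $\|v_0\|\le1$ and $E\,G(v_0)^2=N^2$. Let $\alpha$ attain the maximum in (8) at $v_0$, and consider the two competitors $(z\pm tv_0,\pm\alpha)$ with $t\ge0$.

For both competitors, the first term on the right of (14) is at most $(2t+\|z\|)^2$. For at least one, the inner product in (14) is at least $tG(v_0)$. Hence
$$2G(\hat x)\ge2tG(v_0)-8t^2-2\|z\|^2.$$
Taking $t=G(v_0)/8$ and then expectations gives $N^2\le16E\,G(\hat x)+16L^2$. With (15), this yields
$$\Lambda^2\lesssim X^2+E\,G(\hat x). \tag{16}$$

*Step 2: An upper bound on $E\,G(\hat x)$.* Fix $T\ge1$. Let $\Pi$ project onto the span of the right singular vectors of $A$ with singular values at most $T$, and let $\Pi'=I-\Pi$. Then $\|\Pi\|_F\le TL$ and $\|\Pi'D\|\le1/T$. By (13),
$$L':=\|\Pi'D\|_F=\|\Pi'z\|_{L^2}\le X+\|\Pi'f\|_{L^2}\lesssim X+\Lambda/T.$$
Since $G$ is a seminorm,
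$$G(\hat x)\le\Gamma_\Pi\|\hat x\|+G(\Pi'z)+\Gamma_{\Pi'D}\|Af\|.$$
Independence and (8) give $E\,G(\Pi'z)\le\bar NL'$. Lemma A.1 gives
$$\|\Gamma_\Pi\|_{L^2}\lesssim\bar N+TL,\qquad\|\Gamma_{\Pi'D}\|_{L^2}\lesssim\bar N/T+L'.$$
By the Cauchy–Schwarz inequality,
$$E\,G(\hat x)\lesssim(\bar N+TL)X+\bar NL'+(\bar N/T+L')\Lambda\lesssim\frac{T\Lambda X}{\chi}+\frac{\Lambda^2}{\chi T}.$$

*Step 3: Choice of $T$.* By (16), there is an absolute constant $C_1\ge1$ such that
$$\Lambda^2\le C_1\Big(X^2+\frac{T\Lambda X}{\chi}+\frac{\Lambda^2}{\chi T}\Big).$$
Set $T=2C_1/\chi$. Then $\Lambda^2/2\le C_1X^2+2C_1^2\Lambda X/\chi^2$, which forces $X\gtrsim\chi^2\Lambda$. ∎

## Appendix C: Proof of Theorem 3.4

Reversing the columns turns a Toeplitz system into a Hankel one. For (a), we may therefore assume $A_{jk}=h_{j+k}$ for $0\le j<m$ and $0\le k<n$.

*Step 1: The noise terms.* In the unstructured case, $M=(m-n)I$. Hence $N=\bar N=\sigma\rho\sqrt{m-n}/s^2$ and $\chi=1$.

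In the Hankel case, $M\preceq\sum_iA_i^TA_i=mI$. Thus $N\le\bar N\le N_m$, where $N_m=\sigma\rho\sqrt m/s^2$.

Let $v$ be a unit vector with $\|Av\|=s$, extended by zero to all integer indices. Define $u_l\in\mathbb R^m$ by $(u_l)_j=v_{j-l}$. Then $U(v)U(v)^T=\sum_{l\in\mathbb Z}u_lu_l^T$, because both sides equal the autocorrelation matrix of $v$.

For $0\le l\le m-n$, we have $\|u_l\|=1$ and $(A^Tu_l)_k=(Av)_{l+k}$. Therefore
$$\sum_{l=0}^{m-n}\|AA^\dagger u_l\|^2\le s^{-2}\sum_{l=0}^{m-n}\|A^Tu_l\|^2\le s^{-2}n\|Av\|^2=n.$$
It follows that $v^TMv=\sum_l\|P^\perp u_l\|^2\ge m-2n+1$.

If $m\ge3n$, this gives $N\ge N_m/\sqrt3$. If $m<3n$, the assumption $\rho\sqrt n\le s/2$ gives $N_m\le\sigma/s\le L$. In either case $L+N\asymp L+N_m$ and $\chi\asymp1$.

Theorem 3.3 now gives the upper bounds in (a) and (b), and the first two terms of each lower bound.

*Step 2: Indistinguishable systems.* Suppose that
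$$Af=\Delta(\beta)u,\qquad\|\beta\|=\rho,\qquad\|u\|=R/2. \tag{17}$$
Then $\|f\|\le R/4$. The parameters $(x,\theta)=(u+f,0)$ and $(u,-\beta)$ are both admissible, and they give the same law of $y$. Every estimator has root MSE at least $\|f\|/2$ at one of them.

We may assume $\rho R>0$. In the unstructured case, take any $u$ of norm $R/2$, together with $f=\rho Rv/(2s)$ and $\Delta(\beta)=Afu^T/\|u\|^2$. Here $v$ is again a unit vector with $\|Av\|=s$. This finishes (b).

In the Hankel case, it suffices to find nonzero $u$, $f$ and $\beta$ with
$$Af=\Delta(\beta)u,\qquad\|f\|\gtrsim\|u\|,\qquad\|\beta\|\lesssim\|h\|/\sqrt n. \tag{18}$$
Indeed, rescaling then gives (17) with $\|f\|\gtrsim\rho\sqrt nR/\|h\|$. Moreover $\|h\|^2\le2\|A\|^2$, since the first and last columns of $A$ together contain all entries of $h$.

*Step 3: Construction of (18).* For $n<10$, take $u=f\ne0$ and $\beta=h$.

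For $n\ge10$, identify vectors with polynomials. For $\varphi\in[\pi/3,2\pi/3]$ and $0\le k\le n-3$, put
$$t_k=\min(k+1,\,n-2-k),\qquad a_k=t_k\cos k\varphi.$$
With $\tau=1-1/n$, define
$$b(z)=(z-\tau e^{i\varphi})(z-\tau e^{-i\varphi}),\qquad u=ab,\qquad f=a/n.$$
Both $u$ and $f$ are real and have degree less than $n$.

Since $\cos^2k\varphi+\cos^2(k+1)\varphi\ge1/2$, we have $\|a\|^2\gtrsim n^3$, and so $\|f\|\gtrsim\sqrt n$. Also $a(z)=[t(ze^{i\varphi})+t(ze^{-i\varphi})]/2$. Parseval's identity therefore gives
$$\|u\|\le2\|(z-\tau)t\|\le2\|(z-1)t\|+2\|t\|/n\le4\sqrt n.$$

Extend $h$ by zero, and let $Z$ be the left shift on $\ell^2(\mathbb Z)$. The operator $b(Z)$ is invertible, because $b$ has no zero on the unit circle. Let $\tilde\beta=(nb(Z))^{-1}h$, and let $\beta$ be its restriction to the indices $0,\dots,m+n-2$. Coordinates $0,\dots,m-1$ of the identity $u(Z)\tilde\beta=f(Z)h$ read $\Delta(\beta)u=Af$.

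The two zeros of $b$ are more than distance one apart. Hence, for $|z|=1$,
$$|b(z)|^{-2}\le4|z-\tau e^{i\varphi}|^{-2}+4|z-\tau e^{-i\varphi}|^{-2}.$$
Furthermore,
$$\int_0^{2\pi}|z-\tau e^{i\varphi}|^{-2}\,d\varphi=\frac{2\pi}{1-\tau^2}\le2\pi n.$$
By Parseval's identity, the average of $\|\tilde\beta\|^2$ over $\varphi\in[\pi/3,2\pi/3]$ is $\lesssim\|h\|^2/n$. Some $\varphi$ therefore satisfies (18). ∎

## Appendix D: Proof of Theorem 3.5

*Part (a).* For $y\ne0$ and $(v,t)\ne0$, define
$$F(v,t;A,y)=(Av-ty)^T\big(U(v)U(v)^T+\lambda t^2I\big)^{-1}(Av-ty),$$
with value $+\infty$ if $\lambda=0$ and $v=0$. This depends only on the line through $(v,t)$, and $F(v,1;A,y)$ is the least cost in (2) for fixed $v$. On the unit sphere,
$$F(v,t;A,y)\ge\|Av-ty\|^2/(S^2+\lambda). \tag{19}$$

Fix $A_*$ of rank $n-1$, with unit null vector $v_*$. Since $m>n$, there is a two-dimensional subspace orthogonal to the range of $A_*$. Let $Q$ project onto it, and set
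$$Y=\{y:\ 1<\|Qy\|<2,\ \|(I-Q)y\|<1\}.$$
This set is open, bounded, connected and symmetric about zero. For $y\in\bar Y$, the kernel of $[A_*\ \ {-y}]$ is spanned by $(v_*,0)$.

Near this line, use the coordinates $\zeta=(b,t)\mapsto(v_*+b,t)$ with $b\perp v_*$. Fullness makes $F$ smooth there. At $A=A_*$ and $\zeta=0$, it vanishes and has a positive-definite Hessian in $\zeta$, uniformly over $y\in\bar Y$. Hence there are a closed ball $\mathcal B$ about zero and an open neighborhood $\mathcal V$ of $A_*$ such that $F$ is strongly convex on $\mathcal B$, uniformly over $A\in\mathcal V$ and $y\in\bar Y$.

By (19) and compactness, for $A$ near $A_*$ the function $F$ is bounded away from zero on all lines outside the interior of $\mathcal B$. On the other hand, $F(v_*,0;A,y)\to0$ as $A\to A_*$. After shrinking $\mathcal V$, the global minimizing line is therefore unique and lies in the interior of $\mathcal B$.

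Fix a full-rank $A\in\mathcal V$, and write this minimizer as $(b(y),t(y))$. The function $t$ has three properties on $Y$.

1. It is Lipschitz. This follows from strong convexity, since $\nabla_\zeta F$ vanishes at the minimizer and is Lipschitz in $y$.
2. It is odd. This follows from uniqueness and the identity $F(v,t;A,-y)=F(v,-t;A,y)$.
3. Its zeros lie in one hyperplane. Indeed, if $t(y)=0$, then $v=v_*+b(y)$ minimizes $F(\cdot,0;A,y)$, which does not depend on $y$. By uniqueness, $v$ is the same for all such $y$. The equation $\partial_tF=0$ then reads $y^T(U(v)U(v)^T)^{-1}Av=0$, and $Av\ne0$.

Choose $y\in Y$ off that hyperplane. Join it to $-y$ by a polygonal path in $Y$ whose vertices avoid the hyperplane. By oddness, $t$ has opposite signs at the ends of some edge. The same holds for every parallel segment in a thin cylinder around that edge.

Each such segment contains a zero of $t$. By the Lipschitz property, it also contains an interval, of length proportional to $\varepsilon$, on which $|t|\le\varepsilon$. Fubini's theorem and the third property give a constant $c>0$ such that, for small $\varepsilon$,
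$$\operatorname{vol}\{y\in Y:\ 0<|t(y)|\le\varepsilon\}\ge c\,\varepsilon.$$

On this set, $\hat x_\lambda=(v_*+b(y))/t(y)$ has norm at least $1/\varepsilon$. Whatever $\theta$, $x$ and $\sigma$ are, the density of $y$ has a positive lower bound on $Y$. This proves the tail estimate. Let $\mathcal O$ be the union of the neighborhoods $\mathcal V$ over all $A_*$. The SLS-BDU error is finite by Theorem 3.1.

*Part (b).* By fullness and compactness, the Gaussian vectors $Av=A_0v+U(v)\theta$ with $\|v\|=1$ have uniformly bounded densities. Thus $\Pr(\|Av\|\le2\varepsilon)=O(\varepsilon^m)$, uniformly in $v$.

Let $K=\varepsilon^{-1/(2n)}$, and take an $(\varepsilon/K)$-net of the unit sphere with $O((K/\varepsilon)^{n-1})$ points. If $s\le\varepsilon$ and $\|A\|\le K$, then some net point has $\|Av\|\le2\varepsilon$. Since $m\ge n+2$ and $\|A\|$ has Gaussian tails,
$$\Pr(s\le\varepsilon)\le\Pr(\|A\|>K)+O(K^{n-1}\varepsilon^{m-n+1})=O(\varepsilon^{5/2}).$$
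Hence $A$ has full rank almost surely, and $Es^{-2}<\infty$.

The stated radius ensures $\|\hat x\|\le2\|y\|/s$. The vector $y=A_0x+w$ is independent of $A$, so SLS-BDU has finite MSE.

The structured space contains a matrix of rank $n-1$. One example has ones on the first superdiagonal and zeros elsewhere, with its columns reversed in the Hankel case. The density of $A$ on the structured space is positive, so $\Pr(A\in\mathcal O)>0$. Conditioning on $A$ and applying (a) gives $E\|\hat x_\lambda-x\|=\infty$.

*Part (c).* Choose $\alpha_0$ and $v\ne0$ with $\|\alpha_0\|=\rho_*$ and $A(\alpha_0)v=0$. For $t\ne0$,
$$A\big(\alpha_0+tU(v)^\dagger y\big)\,v/t=y.$$
Letting $t\to0$ shows that the infimum in (2) is at most $\rho_*^2$.

At a minimizer, $P^\perp y=P^\perp(U(\hat x_\lambda)\alpha-\sqrt\lambda\,u)$. Therefore
$$\|P^\perp y\|^2\le\rho_*^2\big(S^2\|\hat x_\lambda\|^2+\lambda\big).$$
Take expectations, use $E\|P^\perp y\|^2\ge\sigma^2(m-n)$, and apply the triangle inequality in $L^2$. ∎
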